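\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\title{A Matching Dichotomy and a Sharp Swap Threshold for Recoverable Robust Single Machine Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the matching problem behind recoverable robust single machine scheduling, where a schedule of $n$ jobs may be repaired by up to $\Delta$ disjoint swaps once the processing times are known. Bold and Goerigk showed that max-weight matching needs no odd-cycle constraints for edge weights of the form $(a_i-a_j)(b_i-b_j)$, and used this to obtain compact mixed-integer programs.

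We first extend their theorem to all superadditive weights and to matroid side constraints. We then prove a dichotomy for weights determined by vertex types: either the degree constraints suffice on every instance with an even number of vertices, or every linear programming formulation has exponential size. For weights $Q(\bm t_i-\bm t_j)$, where $Q$ is a quadratic form in any dimension, the first case occurs exactly when $Q$ has at most one positive eigenvalue. The earlier theorem is the case $Q(a,b)=ab$. Finally, we show that the whole scheduling problem is solved by one linear program if $\Delta\ge\lfloor (n+2)/4\rfloor$, and that it is strongly NP-hard below this threshold.
\end{abstract}

\section{Introduction}

We study the problem $1||\sum C_i$ of ordering $n$ jobs on one machine so as to minimise the sum of completion times, when the processing times are only known to lie in a polytope. In the recoverable robust model of \cite{bold2020}, which follows the framework of \cite{liebchen2009}, a schedule is fixed first. An adversary then selects the processing times, after which up to $\Delta$ disjoint pairs of jobs may exchange positions.

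Without recourse, the problem is well understood. It is NP-hard already for two scenarios \citep{kouvelis1997}. For an arbitrary list of scenarios, \cite{mastrolilli2013} give a 2-approximation and rule out an approximation scheme unless P${}={}$NP. Less is known when recourse is allowed. \cite{bold2021} give a 2-approximation under interval uncertainty when the number of repositioned jobs is bounded. \cite{fischer2020} study the corresponding assignment problem, and solve it when one cost matrix is Monge and the other is anti-Monge.

With disjoint swaps, the best recourse action is a max-weight matching in a complete graph. In general, the matching polytope requires the odd-cycle constraints of \cite{edmonds1965}. \cite{rothvoss2017} shows that auxiliary variables do not lead to a description of subexponential size, and \cite{braun2015} extend this bound to relaxed odd-cycle constraints. Whether the degree constraints suffice for one given weight vector can be tested efficiently, as \cite{biro2012} show in the language of matching games. Robust optimisation, however, needs one linear program that is correct for a whole family of weights. The main theorem of \citet[Theorem~2 and Corollary~4]{bold2020} supplies such a family. It states that the degree constraints suffice, with or without a cardinality constraint, for weights
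\begin{equation}\label{product}
w_{ij}=(a_i-a_j)(b_i-b_j).
\end{equation}
This leads to mixed-integer programs of size $O(n^3)$ for the scheduling problem. We are not aware of a later extension of that theorem.

In this paper we strengthen the theorem and determine how far a result of its kind can go. Section~\ref{sec:def} fixes the notation. In Section~\ref{sec:matching} we prove integrality for all superadditive weights, which include the swap gains of every Monge cost matrix, and we allow two matroid constraints. We then show that if the degree constraints fail on a single even instance of a given form of weights, then that form has no linear programming formulation of subexponential size. Together, these results classify all weights given by quadratic forms. In Section~\ref{sec:full} we show that the binary first-stage variables can be dropped as well once $\Delta\ge\lfloor(n+2)/4\rfloor$. For smaller $\Delta$ we prove strong NP-hardness and give a $(2-4\Delta/n)$-approximation. Section~\ref{sec:conc} lists some open questions.

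\section{Problem definition}\label{sec:def}

Let $\N=\{1,\dots,n\}$ be the set of jobs, where $n\ge2$. We describe a schedule by its rank vector $\bm r$, in which $r_i=n+1-j$ if job $i$ is in position $j$. Its cost under processing times $\bm p$ is $\bm p^\top\bm r$. Let $\X$ be the set of all rank vectors, i.e.\ of all permutations of $(1,\dots,n)$. For an integer $\Delta\ge0$, let $\X(\bm r)$ contain the vectors obtained from $\bm r$ by exchanging at most $\Delta$ disjoint pairs of entries.

The uncertainty set is a non-empty polytope
\[\cU=\{\bm p\in\R^n_+ : \bm A\bm p+\bm A'\bm u\le\bm\beta\text{ for some }\bm u\}.\]
As in \cite{bold2020}, auxiliary variables $\bm u$ are permitted, so $\cU$ may be the convex hull of a list of scenarios. The recoverable robust problem is
\[\OPT=\min_{\bm r\in\X}\Adv(\bm r),\qquad \Adv(\bm r)=\max_{\bm p\in\cU}\ \min_{\bm s\in\X(\bm r)}\bm p^\top\bm s. \tag{RRS}\]
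The innermost minimisation is called the incremental problem. Swapping jobs $i$ and $j$ saves $(p_i-p_j)(r_i-r_j)$, so this is a matching problem with weights of the form \eqref{product}.

All our matching problems are posed on a complete graph $(\cV,\cE)$. We write $x(F)=\sum_{e\in F}x_e$, and $\delta(W)$ for the set of edges with exactly one end in $W$. The maximum weight of a matching is denoted by $\nu(\bm w)$, and the \emph{degree relaxation} is
\begin{equation}\label{degree}
\nu^*(\bm w)=\max\{\bm w^\top\bm x : x(\delta(i))\le1\ \ \forall i\in\cV,\ \bm x\ge\bm 0\}.
\end{equation}

\section{General results for matching problems}\label{sec:matching}

In this section we give a sufficient condition for \eqref{degree} to be exact, followed by a lower bound that applies when it is not. We then combine the two.

\subsection{Superadditive weights}

We call $\bm w$ \emph{superadditive} if the edges of positive weight can be oriented so that the resulting arc set $\cA$ satisfies
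\[(i,j),(j,k)\in\cA\quad\Longrightarrow\quad (i,k)\in\cA\ \text{ and }\ w_{ik}\ge w_{ij}+w_{jk}.\]
Such an orientation is transitive, and hence acyclic. The idea of replacing a monotone path by a single edge is due to \cite{bold2020}, who apply it to half-integral cycles. We apply it to an integral solution of a weaker relaxation, which allows side constraints to be carried along.

\begin{theorem}\label{thm:super}
Let $\bm w$ be superadditive with arc set $\cA$, let $\Delta\in\mathbb Z_+$, and let $\rho^+,\rho^-$ be the rank functions of two matroids on $\cV$. Then the problem
\begin{align}
\max\ &\sum_{e\in\cA}w_ex_e\nonumber\\
\textnormal{s.t. }&x(\delta(i))\le1&&\forall i\in\cV\label{c:deg}\\
&x(\cA)\le\Delta\label{c:card}\\
&x(\{(i,j)\in\cA:i\in W\})\le\rho^+(W)&&\forall W\subseteq\cV\label{c:tail}\\
&x(\{(i,j)\in\cA:j\in W\})\le\rho^-(W)&&\forall W\subseteq\cV\label{c:head}\\
&x_e\ge0&&\forall e\in\cA\nonumber
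\end{align}
has a binary optimal solution. In particular, so does \eqref{degree}, with or without the constraint $x(\cE)\le\Delta$.
\end{theorem}

\begin{proof}
For $F\subseteq\cA$, define
\[\rho_1(F)=\min\{\Delta,\rho^+(\mathrm{tails}(F))\},\qquad\rho_2(F)=\rho^-(\mathrm{heads}(F)).\]
These are matroid rank functions on $\cA$, since they arise from the given matroids by deletion, taking parallel copies and truncation. By \eqref{c:card}--\eqref{c:head}, every feasible $\bm x$ satisfies $x(F)\le\min\{\rho_1(F),\rho_2(F)\}$ for all $F$. The matroid intersection theorem of \cite{edmonds1970} states that a non-negative vector with this property is a convex combination of incidence vectors of common independent sets. Hence some common independent set $F$ has weight at least the optimal value of the linear program.

The arcs of $F$ have distinct tails and distinct heads, and $\cA$ is acyclic. So $F$ is a union of vertex-disjoint directed paths. Replace each path by the arc from its first to its last vertex. By superadditivity, this arc exists and weighs at least as much as the path. The result is a matching $M$ with $|M|\le|F|\le\Delta$, whose tails are tails of $F$ and whose heads are heads of $F$. Thus $M$ is feasible, and it is optimal because $w(M)\ge w(F)$.

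For the last claim, take $\rho^\pm(W)=|W|$. Then \eqref{c:tail} and \eqref{c:head} follow from \eqref{c:deg}, and the variables of non-positive weight in \eqref{degree} can be set to zero.
\end{proof}

This covers far more general scheduling costs than the total flow time. Let $c_{i\ell}$ be the cost of placing job $i$ in position $\ell$. Recall that $\bm c$ is a Monge matrix if $c_{i\ell}+c_{j\ell'}\le c_{i\ell'}+c_{j\ell}$ whenever $i<j$ and $\ell<\ell'$.

\begin{cor}\label{cor:monge}
Let $\bm c$ be Monge for some numbering of the jobs, and let $\pi_i$ be the position of job $i$ in an arbitrary schedule. Then the swap gains $w_{ij}=c_{i\pi_i}+c_{j\pi_j}-c_{i\pi_j}-c_{j\pi_i}$ are superadditive, with each arc directed from the later job to the earlier one.
\end{cor}

\begin{proof}
Use the Monge numbering and let $i<j$. If $\pi_i<\pi_j$, then $w_{ij}\le0$. Otherwise,
\[w_{ij}=\sum_{s=i}^{j-1}\ \sum_{\ell=\pi_j}^{\pi_i-1}\big(c_{s,\ell+1}+c_{s+1,\ell}-c_{s\ell}-c_{s+1,\ell+1}\big),\]
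which is a sum of non-negative terms over a rectangle. For $i<j<k$ and $\pi_i>\pi_j>\pi_k$, the rectangles of $(i,j)$ and $(j,k)$ are disjoint and lie in the rectangle of $(i,k)$.
\end{proof}

In this application, the two matroids restrict which jobs may be brought forward and which may be postponed. For example, the incremental problem remains a compact linear program if each job belongs to one customer, and each customer limits the number of their jobs that are postponed.

\subsection{A dichotomy for compact formulations}

We now ask whether other polynomial-size linear programs can succeed where the degree relaxation fails. A \emph{form of weights} is a symmetric function $\phi:T\times T\to\R$ on an arbitrary set $T$ of types, with $\phi(t,t)\ge0$ for all $t\in T$. An \emph{instance of order $n$} gives types $t_1,\dots,t_n$, not necessarily distinct, to the vertices of $K_n$, and has weights $w_{ij}=\phi(t_i,t_j)$. For \eqref{product}, the type of vertex $i$ is $(a_i,b_i)$.

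We use the general notion of a linear programming formulation from \cite{braun2015}. A \emph{formulation} for $(\phi,n)$ consists of a polyhedron $P$ in any dimension, a point $\bm x^M\in P$ for each matching $M$ of $K_n$, and an affine function $f_{\bm w}$ for each instance $\bm w$, such that
\[f_{\bm w}(\bm x^M)=w(M)\ \text{ for all }M,\qquad \max_{\bm x\in P}f_{\bm w}(\bm x)=\nu(\bm w).\]
Its size is the number of inequalities describing $P$. Thus auxiliary variables are allowed, and the instance enters only through the objective.

The \emph{slack matrix} of $(\phi,n)$ has entries $\nu(\bm w)-w(M)$. The non-negative rank of a matrix is the least number of non-negative rank-one matrices that sum to it. We rely on the following two facts, which are Theorems~2.8 and~3.1 in the arXiv version of \cite{braun2015}. The first goes back to \cite{yannakakis1991}, and the second builds on \cite{rothvoss2017}.

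\begin{theorem}\label{thm:known}
\textnormal{(a)} If there is a formulation of size $s$, then the slack matrix has non-negative rank at most $s+1$.

\textnormal{(b)} Fix $0<\varepsilon<1$. For even $k$, consider the matrix with entries $|M\cap\delta(U)|-1+\varepsilon$, indexed by the odd vertex sets $U$ and the perfect matchings $M$ of $K_k$. Its non-negative rank is $2^{\Omega(k)}$.
\end{theorem}

The next theorem turns one bad instance into a lower bound against all formulations. Transfers of this kind are known for constraint satisfaction problems \citep{chan2016}, where the methods are different.

\begin{theorem}\label{thm:dichotomy}
For every form of weights $\phi$, exactly one of the following holds.
\begin{enumerate}
\item[\textnormal{(i)}] Every instance of even order has $\nu(\bm w)=\nu^*(\bm w)$. Then \eqref{degree} is a formulation for even $n$, and there is a formulation of size $O(n^3)$ for odd $n$.
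\item[\textnormal{(ii)}] There is a constant $c>0$ such that, for all sufficiently large even $n$, every formulation for $(\phi,n)$ has size at least $2^{cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $\nu=\nu^*$ on all instances of even order, so that (ii) fails. If $n$ is odd, every matching misses a vertex. We may therefore optimise over the convex hull of the $n$ degree relaxations in which one vertex $v$ is deleted. This is described by $\bm x=\sum_v\bm x^v$, $x^v(\delta(i))\le\lambda_v$, $x^v(\delta(v))=0$, $\sum_v\lambda_v=1$ and non-negativity, which gives (i).

Now suppose that an instance $\bm w$ on a vertex set $\cV$ of even size has $\nu(\bm w)<\nu^*(\bm w)$. We derive (ii) in four steps.

\emph{Step 1: the tight graph.} Put $w_{ii}=\phi(t_i,t_i)$ and $w_{ij}^+=\max\{w_{ij},0\}$. Let $\bm y$ minimise $y(\cV)$ subject to
\begin{equation}\label{dual}
y_i+y_j\ge w^+_{ij}\qquad\forall i,j\in\cV,\text{ including }i=j.
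\end{equation}
Then $\bm y\ge\bm 0$, and weak duality gives $y(\cV)\ge\nu^*(\bm w)>\nu(\bm w)$. Let $H$ be the graph on $\cV$ formed by the pairs for which \eqref{dual} is tight. It may have loops, which are never used in matchings.

The graph $H$ has no perfect matching, since the non-negative edges of one would have total weight $y(\cV)$. In particular, some constraint in \eqref{dual} has positive slack. Let $\eta$ be the smallest positive slack, and fix $\Lambda>\max_{i,j}(y_i+y_j-w_{ij})$. Then $0<\eta<\Lambda$.

\emph{Step 2: two separated odd walks.} We use the Gallai--Edmonds theorem \citep[Theorem~3.2.1]{lovasz1986}, which gives a set $S\subseteq\cV$ with the following properties. Each odd component of $H-S$ is factor-critical, i.e.\ it has a perfect matching after any one vertex is deleted. Each maximum matching of $H$ matches $S$ into distinct odd components, contains a perfect matching of every even component, and matches all but one vertex of every odd component within that component.

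Let $Z$ be the set of vertices that form a one-vertex component of $H-S$ without a loop. Every $Z'\subseteq Z$ has at least $|Z'|$ neighbours in $H$, all of which lie in $S$. Otherwise, lowering $\bm y$ slightly on $Z'$ and raising it by the same amount on the neighbours would preserve \eqref{dual} and reduce $y(\cV)$. By Hall's theorem, some matching of $H$ covers $Z$. Augmentation never uncovers a vertex, so some maximum matching $N$ covers $Z$.

Let $B$ be the set of vertices covered by $N$. Since $|\cV|$ is even, $N$ misses at least two vertices. Take two of them. They lie in distinct odd components $C_0$ and $C_1$ of $H-S$. The properties of $S$ imply that
\begin{equation}\label{parity}
\text{$|C\cap B|$ is odd for exactly $|S|$ components $C$, and is even for $C_0$ and $C_1$.}
\end{equation}

Each of $C_0$ and $C_1$ contains a closed walk of odd length whose edges satisfy $y_i+y_j=w_{ij}$. To see this, suppose first that the component has a vertex with $y_i=0$. Then $0\le w_{ii}\le2y_i=0$, and we take the loop at $i$. Otherwise, every edge of the component has $w_{ij}^+=y_i+y_j>0$, so any odd closed walk will do. One exists because the component is not a vertex of $Z$. It is therefore either a vertex with a loop, or a factor-critical graph on at least three vertices, which cannot be bipartite.

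By going back and forth along an edge, we give the two walks a common odd length $L\ge3$. Denote their vertices, in cyclic order, by $g^0_1,\dots,g^0_L\in C_0$ and $g^1_1,\dots,g^1_L\in C_1$.

\emph{Step 3: an instance for each odd set.} For large even $n$, write $n=|B|+kL+2k'$ with $k$ even and $0\le k'<L$. Then $k=\Theta(n)$. Let $\cV'$ consist of $B$, the vertices $(u,\ell)$ for $1\le u\le k$ and $1\le\ell\le L$, and $k'$ further pairs of vertices, called padding pairs.

For an odd set $U\subseteq\{1,\dots,k\}$, define $\psi_U:\cV'\to\cV$ as follows. It is the identity on $B$, it maps the two vertices of each padding pair to $g_1^0$ and $g_2^0$, and
\[\psi_U(u,\ell)=\begin{cases}g^1_\ell&\text{if }u\in U,\\ g^0_\ell&\text{if }u\notin U.\end{cases}\]
Give each vertex the type of its image. This defines an instance $\bm w^U$ of order $n$. With $Y_U=\sum_{v\in\cV'}y_{\psi_U(v)}$, we claim that
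\begin{equation}\label{gap}
\nu(\bm w^U)\le Y_U-\eta.
\end{equation}
The numbers $L$, $|U|$ and $k-|U|$ are odd. Hence, by \eqref{parity}, the preimage $\psi_U^{-1}(C)$ has odd size for $|S|+2$ components $C$, whilst $\psi_U^{-1}(S)=S$. Extend an optimal matching to a perfect matching of the complete graph on $\cV'$. Each odd preimage is left by one of its edges, and at most $|S|$ such edges end in $S$. So some edge joins the preimages of two different components, and its image has slack at least $\eta$ in \eqref{dual}. Summing \eqref{dual} over the images of all edges of the perfect matching gives \eqref{gap}.

\emph{Step 4: the slack matrix.} For a perfect matching $M$ of $K_k$, we build a matching $\widehat M$ on $\cV'$. It contains the edges of $N$ of non-negative weight, the padding pairs, and the edge $\{(u,L),(v,1)\}$ for each $\{u,v\}\in M$ with $u<v$. Each path $(u,1),\dots,(u,L)$ now has exactly one end covered, and we match its other $L-1$ vertices in consecutive pairs. Note that $\widehat M$ does not depend on $U$.

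For an edge $e=\{u,v\}$ of $K_k$ with $u<v$, let $\sigma_U(e)=y_i+y_j-w_{ij}$, where $i=\psi_U(u,L)$ and $j=\psi_U(v,1)$. If $e\notin\delta(U)$, then $ij$ is an edge of one of the two walks. Hence $0\le\sigma_U(e)\le\Lambda[e\in\delta(U)]$, where $[\cdot]$ denotes the indicator of a statement. The edges of $\widehat M$ taken from $N$ have total weight $y(B)$. The padding pairs and the path edges are mapped to edges of the walks. Therefore
\[w^U(\widehat M)=Y_U-\sum_{e\in M}\sigma_U(e),\]
which we rearrange as
\begin{align}
\Lambda|M\cap\delta(U)|-\eta={}&\big(\nu(\bm w^U)-w^U(\widehat M)\big)+\big(Y_U-\eta-\nu(\bm w^U)\big)\nonumber\\
&+\sum_{e\in E(K_k)}\big(\Lambda[e\in\delta(U)]-\sigma_U(e)\big)\,[e\in M].\label{identity}
\end{align}
Read this as an identity between matrices indexed by $(U,M)$. The left-hand side is $\Lambda$ times the matrix in Theorem~\ref{thm:known}(b), for the constant $\varepsilon=1-\eta/\Lambda$. The first term on the right is a submatrix of the slack matrix, possibly with repeated rows. By \eqref{gap} and the bound on $\sigma_U$, each of the other $1+\binom k2$ terms is non-negative and has rank at most one. By Theorem~\ref{thm:known}(a), a formulation of size $s$ thus satisfies $s+2+\binom k2\ge2^{\Omega(k)}$, which proves (ii).
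\end{proof}

The restriction to even order in (i) is necessary, as the constant form $\phi=1$ shows.

A recent preprint \citep{openai2026} states that Theorem~\ref{thm:known}(b) also holds for positive semidefinite rank. That rank is subadditive, so \eqref{identity} would carry this stronger bound over to the slack matrix in case (ii). None of our theorems depends on the preprint.

\subsection{Quadratic weights}

The weights \eqref{product} can be written as $Q(\bm t_i-\bm t_j)$, with $\bm t_i=(a_i,b_i)$ and $Q(a,b)=ab$. This quadratic form has one positive and one negative eigenvalue. The following result shows that only the number of positive eigenvalues matters.

\begin{theorem}\label{thm:quadratic}
Let $Q$ be a quadratic form on $\R^d$, and consider the weights $w_{ij}=Q(\bm t_i-\bm t_j)$ with $\bm t_1,\dots,\bm t_n\in\R^d$.
\begin{enumerate}
\item[\textnormal{(i)}] If $Q$ has at most one positive eigenvalue, then all these weights are superadditive. In particular, for all $n$ and $\Delta\in\mathbb Z_+$, problem \eqref{degree} with the constraint $x(\cE)\le\Delta$ has a binary optimal solution.
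\item[\textnormal{(ii)}] Otherwise, for even $n$, every formulation for these weights has size $2^{\Omega(n)}$.
\end{enumerate}
Eigenvalues are counted with multiplicity.
\end{theorem}

\begin{proof}
(i) Diagonalising $Q$ gives $Q(\bm u)=\lambda(\bm u)^2-\|\bm D\bm u\|^2$ for a linear function $\lambda$ and a matrix $\bm D$. An edge of positive weight has exactly one orientation $(i,j)$ for which $\bm u=\bm t_j-\bm t_i$ satisfies $\lambda(\bm u)>\|\bm D\bm u\|$. Let $(i,j)$ and $(j,k)$ be two such arcs, with difference vectors $\bm u$ and $\bm u'$. As in the classical reverse triangle inequality of Lorentzian geometry, the Cauchy--Schwarz inequality gives
\[w_{ik}-w_{ij}-w_{jk}=2\big(\lambda(\bm u)\lambda(\bm u')-(\bm D\bm u)^\top\bm D\bm u'\big)>0.\]
Since $\lambda(\bm u+\bm u')>0$, the edge $\{i,k\}$ is oriented from $i$ to $k$. So $\bm w$ is superadditive, and Theorem~\ref{thm:super} applies.

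(ii) There is a plane on which $Q$ is positive definite, and hence is the square of a Euclidean norm. In this plane, take the vertices and the centre of an equilateral triangle of circumradius~1. The three sides have weight 3 and the other three edges have weight 1, so $\nu=4$. Setting $x_e=1/2$ on the sides gives $\nu^*\ge9/2$. This instance has even order, so Theorem~\ref{thm:dichotomy}(ii) holds.
\end{proof}

Part (i) can be checked directly on the symmetric weight matrix $\bm W$ with zero diagonal. It applies whenever $\bm u^\top\bm W\bm u$ has at most one negative eigenvalue on the hyperplane $\bm 1^\top\bm u=0$. Indeed, take $Q(\bm u)=-\frac12\bm u^\top\bm W\bm u$ on this hyperplane and $\bm t_i=\bm e_i-\bm e_1$, where $\bm e_i$ is the $i$-th unit vector. These matrices form a set of full dimension $\binom n2$, whereas \eqref{product} has only $2n$ parameters.

Part (ii) shows that there is no compact formulation even for sums of two terms of the form \eqref{product}, since $ab+a'b'$ has two positive eigenvalues.

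\section{Complexity of the full problem}\label{sec:full}

We now return to (RRS), and determine the values of $\Delta$ for which the first stage also needs no integer variables. Throughout this section, let $m=\lfloor n/2\rfloor$ and
\[\Delta^*(n)=\lceil m/2\rceil=\lfloor(n+2)/4\rfloor.\]

\subsection{Linear programming formulation}

Let $\Pi=\mathrm{conv}(\X)$, $P_\Delta(\bm r)=\mathrm{conv}(\X(\bm r))$ and $h(\bm v)=\max_{\bm p\in\cU}\bm p^\top\bm v$. As in \cite{buchheim2017} and \citet[Theorem~1]{bold2020}, the minimax theorem gives
\begin{equation}\label{minimax}
\Adv(\bm r)=\min_{\bm v\in P_\Delta(\bm r)}h(\bm v),\qquad
\LB:=\max_{\bm p\in\cU}\min_{\bm s\in\X}\bm p^\top\bm s=\min_{\bm v\in\Pi}h(\bm v).
\end{equation}
The value $\LB\le\OPT$ is the worst-case cost when the schedule may be rebuilt completely. Dualising $h$, and describing $\Pi$ by doubly stochastic matrices, we obtain it from the linear program
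\begin{equation}\label{lp}
\begin{aligned}
\min\ &\bm\beta^\top\bm q\\
\text{s.t. }&\bm A^\top\bm q\ge\bm v,\quad(\bm A')^\top\bm q=\bm 0\\
&v_i=\sum_{j\in\N}(n+1-j)y_{ij}&&\forall i\in\N\\
&\sum_{j\in\N}y_{ij}=\sum_{j\in\N}y_{ji}=1&&\forall i\in\N\\
&\bm q\ge\bm 0,\quad\bm y\ge\bm 0.
\end{aligned}
\end{equation}

We need two lemmas. The first is the matching theorem for weights \eqref{product}, restated in polyhedral form. For $\bm z\in\R^{\cE}$, where $\cE$ is the set of job pairs, define
\[\bm r[\bm z]=\bm r+\sum_{i<j}z_{ij}(r_j-r_i)(\bm e_i-\bm e_j).\]

\begin{lemma}\label{lem:proj}
If $\bm z\ge\bm0$, $z(\cE)\le\Delta$ and $z(\delta(i))\le1$ for all $i\in\N$, then $\bm r[\bm z]\in P_\Delta(\bm r)$.
\end{lemma}

\begin{proof}
For any $\bm a\in\R^n$, we have $\bm a^\top\bm r[\bm z]=\bm a^\top\bm r-\sum_{i<j}(a_i-a_j)(r_i-r_j)z_{ij}$. By Theorem~\ref{thm:quadratic}(i), the minimum over all admissible $\bm z$ is attained at a matching, for which $\bm r[\bm z]\in\X(\bm r)$. So no hyperplane separates any of the points $\bm r[\bm z]$ from $P_\Delta(\bm r)$.
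\end{proof}

The second lemma shows that every point of $\Pi$ can be reached from the schedule with the same ordering by few fractional swaps. The description of the vertices in its proof is known from majorisation theory \citep{dahl2001}, and we include the short argument.

\begin{lemma}\label{lem:sorted}
Let $\bm v\in\Pi$ with $v_1\le\dots\le v_n$, and let $\bm r=(1,\dots,n)$. Then $\bm v=\bm r[\bm z]$ for some $\bm z\ge\bm 0$ with $z(\cE)\le m/2$ and $z(\delta(i))\le1/2$ for all $i\in\N$.
\end{lemma}

\begin{proof}
Let $F_i(\bm v)=\sum_{j\le i}(v_j-j)$, with $F_0=0$. On $\Pi$ we have $F_i\ge0$ and $F_n=0$. Hence $\bm v$ lies in the polytope
\[\mathcal D=\{\bm v: F_n(\bm v)=0,\ \ F_i(\bm v)\ge0\text{ and }v_i\le v_{i+1}\text{ for }1\le i<n\}.\]
The claim is preserved under convex combinations, so it suffices to prove it for the vertices of $\mathcal D$.

If $F_i=0$ for some $1\le i<n$, then $v_i=i-F_{i-1}\le i$ and $v_{i+1}=i+1+F_{i+1}\ge i+1$. Thus at most one of the two inequalities with index $i$ is tight. A vertex has at least $n-1$ tight inequalities, and so has exactly one for each $i$. The indices with $F_i=0$ therefore cut $\N$ into intervals $\{k,\dots,\ell\}$ on which $\bm v$ is constant, with value $(k+\ell)/2$.

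In each interval, pair $i$ with $k+\ell-i$, leaving the middle element unpaired if there is one. This gives a matching with at most $m$ edges. Let $\bm z$ be $1/2$ on these edges and zero elsewhere. Entry $i$ of $\bm r[\bm z]$ is then $i+\frac12(k+\ell-2i)=v_i$.
\end{proof}

Together, the lemmas show that sorting a solution of \eqref{lp} gives a good first-stage schedule.

\begin{theorem}\label{thm:lp}
Let $\bm v$ be part of an optimal solution to \eqref{lp}, and let $\bm r\in\X$ satisfy $r_i<r_j$ whenever $v_i<v_j$. If $\Delta\ge\Delta^*(n)$, then $\Adv(\bm r)=\OPT=\LB$. If $\Delta<\Delta^*(n)$, then
\[\Adv(\bm r)\le(2-2\Delta/m)\,\LB\le(2-4\Delta/n)\,\OPT.\]
\end{theorem}

\begin{proof}
Number the jobs so that $\bm r=(1,\dots,n)$, take $\bm z$ from Lemma~\ref{lem:sorted}, and let $\theta=\min\{1,2\Delta/m\}$. Lemma~\ref{lem:proj} applies to $\theta\bm z$, and shows that
\[\bm v'=(1-\theta)\bm r+\theta\bm v\in P_\Delta(\bm r).\]
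Since $iv_i\ge\sum_{j\le i}v_j\ge i(i+1)/2$, we have $\bm r\le2\bm v$, and hence $\bm v'\le(2-\theta)\bm v$. Processing times are non-negative, so \eqref{minimax} gives
\[\LB\le\OPT\le\Adv(\bm r)\le h(\bm v')\le(2-\theta)h(\bm v)=(2-\theta)\LB.\]
Finally, $\theta=1$ if and only if $\Delta\ge\Delta^*(n)$.
\end{proof}

The estimate $\bm r\le2\bm v$ is the standard one for scheduling in the order of a linear programming solution \citep{hall1997}, and for $\Delta=0$ we recover the factor 2 of \cite{mastrolilli2013}. For $\Delta\ge\Delta^*(n)$, the linear program \eqref{lp} replaces the mixed-integer programs of \cite{bold2020}, and disjoint swaps achieve the same worst-case cost as complete rescheduling. The max-min heuristic of that paper also computes $\LB$, but it sorts by a worst-case scenario $\bm p$ instead of by $\bm v$.

\subsection{Sharpness of the threshold}

\cite{bold2020} observe that (RRS) is NP-hard for $\Delta=0$. Our last result shows that hardness persists all the way to $\Delta^*(n)-1$. The proof is a reduction from exact cover, and is given in Appendix~\ref{sec:proofs}.

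\begin{theorem}\label{thm:hard}
\textnormal{(i)} For all $n\ge2$ and $0\le\Delta<\Delta^*(n)$, there is an instance of (RRS) with $\OPT>\LB$.

\textnormal{(ii)} Let $\Delta(n)$ be an integer function, computable in time polynomial in $n$, with $0\le\Delta(n)<\Delta^*(n)$ for all large $n$. Then (RRS) with $\Delta=\Delta(n)$ is strongly NP-hard, even if $\cU$ is the convex hull of a given list of scenarios.
\end{theorem}

\section{Conclusions}\label{sec:conc}

We have examined when a family of max-weight matching problems has a compact linear programming formulation. Superadditive weights need no odd-cycle constraints, even under matroid side constraints. Conversely, a form of weights for which the degree relaxation fails on one even instance has no formulation of subexponential size. For quadratic forms, the boundary lies between one and two positive eigenvalues. For the scheduling problem itself, $\lfloor(n+2)/4\rfloor$ swaps mark the exact transition from strong NP-hardness to linear programming.

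Several questions remain. The complexity of (RRS) below the threshold is not settled for budgeted uncertainty, since our reduction uses scenario polytopes. We also do not know whether the factor $2-4\Delta/n$ can be improved. Finally, it would be useful to test the schedule of Theorem~\ref{thm:lp} computationally, both as a heuristic and as a warm start for the exact models.

\appendix
\section{Omitted proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
As $\Delta$ is an integer, the condition $\Delta<\Delta^*(n)$ means that $2\Delta<m$. For $\bm\tau\in[0,1]^m$, define $\bm v(\bm\tau)\in\Pi$ by
\[v_{2k-1}=2k-1+\tau_k,\qquad v_{2k}=2k-\tau_k\qquad(k=1,\dots,m),\]
and by $v_n=n$ if $n$ is odd. We first show that
\begin{equation}\label{reach}
\bm v(\bm\tau)\in\bigcup_{\bm r\in\X}P_\Delta(\bm r)\quad\Longleftrightarrow\quad\sum_{k=1}^m\min\{\tau_k,1-\tau_k\}\le\Delta.
\end{equation}
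Suppose that the inequality holds. Let $\bm\tau^0$ be a binary vector nearest to $\bm\tau$, and apply Lemma~\ref{lem:proj} with $\bm r=\bm v(\bm\tau^0)$, $z_{2k-1,2k}=|\tau_k-\tau_k^0|$ and all other entries of $\bm z$ equal to zero. This gives $\bm v(\bm\tau)=\bm r[\bm z]\in P_\Delta(\bm r)$.

Conversely, let $\bm v(\bm\tau)$ be a convex combination, with positive coefficients, of schedules in $\X(\bm r)$. The functions $F_{2k}$ from the proof of Lemma~\ref{lem:sorted} are non-negative on $\X$ and vanish at $\bm v(\bm\tau)$. So they vanish at each of these schedules, and each schedule is of the form $\bm v(\bm\tau')$ with $\bm\tau'$ binary.

Set $\tau_k^0=1$ if $r_{2k-1}=2k$ or $r_{2k}=2k-1$, and $\tau^0_k=0$ otherwise. If $\tau'_k\ne\tau^0_k$, then $\bm v(\bm\tau')$ differs from $\bm r$ in both of the entries $2k-1$ and $2k$. This holds by definition when $\tau_k^0=0$, and because the entries of $\bm r$ are distinct when $\tau_k^0=1$. At most $2\Delta$ entries differ, so $\|\bm\tau'-\bm\tau^0\|_1\le\Delta$. By convexity, $\|\bm\tau-\bm\tau^0\|_1\le\Delta$, which proves \eqref{reach}.

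Next, we encode a target polyhedron $\mathcal C=\{\bm v:\bm g_\ell^\top\bm v\le\gamma_\ell\ \forall\ell\}$ with integer data in an uncertainty set. Let $\kappa=n(n+1)/2$ and $R=1+\max_\ell(\kappa\|\bm g_\ell\|_\infty+|\gamma_\ell|)$. Let $\cU$ be the convex hull of the positive integer scenarios
\[\bm p^\ell=\kappa\,\bm g_\ell+(R-\gamma_\ell)\bm 1.\]
Every $\bm v\in\Pi$ has $\bm 1^\top\bm v=\kappa$, so $(\bm p^\ell)^\top\bm v=\kappa R+\kappa(\bm g_\ell^\top\bm v-\gamma_\ell)$. Thus $h(\bm v)\le\kappa R$ if and only if $\bm v\in\mathcal C$. By \eqref{minimax},
\begin{equation}\label{target}
\LB\le\kappa R\iff\mathcal C\cap\Pi\ne\emptyset,\qquad
\OPT\le\kappa R\iff\mathcal C\cap\bigcup_{\bm r\in\X}P_\Delta(\bm r)\ne\emptyset.
\end{equation}

For (i), let $\mathcal C$ be the single point $\bm v(\frac12\bm 1)$. Since $m/2>\Delta$, \eqref{reach} and \eqref{target} give $\LB\le\kappa R<\OPT$.

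For (ii), we use the NP-complete exact cover problem \citep{karp1972}. Given a binary matrix $\bm E$ with $m$ columns, it asks whether $\bm E\bm\xi=\bm 1$ has a binary solution. By adding zero columns, we may assume that $m$ is large. Set $n=2m$ and $\Delta=\Delta(n)$. Let $\mathcal C$ be the set of points $\bm v(\bm\tau)$ for which
\[\bm\xi=\frac{m\bm\tau-\Delta\bm 1}{m-2\Delta}\]
satisfies $\bm 0\le\bm\xi\le\bm 1$ and $\bm E\bm\xi=\bm 1$. Substitute $\tau_k=v_{2k-1}-(2k-1)$, add the equations $v_{2k-1}+v_{2k}=4k-1$, and clear denominators. This describes $\mathcal C$ by polynomially many inequalities with polynomially bounded integer data. The scenarios $\bm p^\ell$ and the bound $\kappa R$ are then polynomially bounded as well.

On $\mathcal C$ we have $\Delta/m\le\tau_k\le1-\Delta/m$. Hence $\min\{\tau_k,1-\tau_k\}\ge\Delta/m$, with equality exactly when $\xi_k\in\{0,1\}$. The inequality in \eqref{reach} therefore holds at a point of $\mathcal C$ if and only if $\bm\xi$ is binary. By \eqref{target}, $\OPT\le\kappa R$ if and only if an exact cover exists.
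\end{proof}

\end{document}
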